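\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short proof of the saddle point theorem for the robust exploratory mean-variance problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the saddle point theorem of Mou, Zhang and Zhou for the exploratory mean-variance problem with drift uncertainty. The volatility is deterministic and uniformly nondegenerate, controls are square integrable, and the risk premium takes values in a closed convex set that excludes the origin. The theorem says that the point of least norm in this set and its Gaussian policy form a saddle point. We read both saddle inequalities from one application of It\^o's formula, without solving an HJB equation or a moment equation. The proof covers every progressively measurable, pathwise integrable risk premium, and the Lagrange multiplier may be either fixed or calibrated to the scenario.
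\end{abstract}

\noindent\textbf{Key words:} drift uncertainty, exploratory mean-variance problem, saddle point, completion of squares, Gibbs inequality

\section{Introduction}

This paper concerns the min-max problem of Mou, Zhang and Zhou \cite{MZZ}, in which an investor randomizes a mean-variance portfolio while the market chooses the risk premium. The problem joins two extensions of the linear-quadratic theory of Zhou and Li \cite{ZL}. Wang and Zhou \cite{WZ} and Wang \cite{W} rewarded the entropy of a randomized control and found the optimal policy to be Gaussian. Jin and Zhou \cite{JZ} treated a drift that is only known to lie in a closed convex set. The main result of \cite{MZZ}, Theorem~2 there, states that the risk premium $\varrho^*$ of least norm and the Gaussian policy designed for it form a saddle point.

The original proof, the only one we know of, proceeds by computing costs. It solves the HJB equation for each risk premium through a quadratic ansatz and three differential equations. It then runs the candidate policy under an arbitrary risk premium, solves for the first two moments of the wealth, obtains the multiplier and the cost in closed form, and compares that cost term by term with its value at $\varrho^*$. The moment equations take the risk premium outside an expectation. As written, they therefore apply to deterministic drifts, although the model admits random ones.

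We avoid these computations. The drift of the weighted square $e^{-|\varrho^*|^2(T-t)}(X_t-\omega)^2$, where $X$ is the wealth and $\omega$ the multiplier, is a completed square plus one cross term. If the market plays $\varrho^*$, the cross term vanishes and the Gibbs inequality bounds the cost from below. If the investor plays the Gaussian policy, the Gibbs inequality is an equality and the cross term is nonpositive. These are the two saddle inequalities. The signs hold path by path, so random drifts are included. When the multiplier varies with the scenario, as it does in \cite{MZZ}, one line of weak duality replaces the comparison of closed forms.

The ingredients are known, and our contribution is the proof assembled from them. The weight and the Gaussian policy come from \cite{ZL,WZ,W}. The method is the martingale optimality principle for games. Its closest use is by Pham, Wei and Zhou \cite{PWZ}, for the robust mean-variance problem without exploration. They complete a square under the least favourable model, and they handle the other models, including bounded random drifts, through an exponential formula for the wealth. That formula relies on a linear wealth equation, which exploration does not preserve here. Expressing an optimality gap as a relative entropy is also familiar: see O'Donoghue \cite{OD} for Markov decision processes, and \cite{SSZ} for a related identity in continuous time.

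Section~\ref{sec:model} fixes the model, Section~\ref{sec:solution} proves the theorem, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} checks that the calibrated multiplier is well defined in every scenario.

\section{Portfolio model}\label{sec:model}

Fix a horizon $T>0$, an exploration weight $c>0$, an initial wealth $x_0\in\R$ and a target $l\in\R$. Let $B$ be a scalar Brownian motion on a filtered probability space satisfying the usual conditions. A prime denotes transposition. The market has volatility $\sigma_t\in\R^{d\times d}$ and risk premium $\varrho_t\in\R^d$. At time $t$ the investor chooses a probability density $\pi_t$ on $\R^d$, for which we write
\[
 m_t=\int\sigma_tv\,\pi_t(v)\,dv,\qquad
 s_t=\Big(\int|\sigma_tv|^2\pi_t(v)\,dv\Big)^{1/2},\qquad
 h_t=\int\pi_t(v)\ln\pi_t(v)\,dv .
\]
The discounted wealth and the cost with multiplier $\omega\in\R$ are
\begin{gather}
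 dX_t=\varrho_t'm_t\,dt+s_t\,dB_t,\qquad X_0=x_0, \label{wealth}\\
 M_\omega(\varrho,\pi)=\E\Big[(X_T-\omega)^2+c\int_0^Th_t\,dt\Big]-(\omega-l)^2. \label{cost}
\end{gather}

\begin{hypothesis}\label{hyp}\leavevmode
\begin{itemize}
\item $\sigma$ is deterministic, $\int_0^T|\sigma_t|^2dt<\infty$, and $\sigma_t\sigma_t'\ge\epsilon I_d$ for some $\epsilon>0$ and all $t$.
\item $\Xi\subset\R^d$ is nonempty, closed and convex, and $0\notin\Xi$. A \emph{scenario} is a progressively measurable $\Xi$-valued process $\varrho$ with $\int_0^T|\varrho_t|\,dt<\infty$ a.s.
\item A \emph{control} in the scenario $\varrho$ is a progressively measurable density-valued process $\pi$ with $\E\int_0^Ts_t^2\,dt<\infty$ and $\int_0^T|\varrho_t'm_t|\,dt<\infty$ a.s.
\end{itemize}
\end{hypothesis}

A \emph{strategy} is any rule that produces a control in each scenario. Feedback rules based on the current wealth are the main example. We use the same letter for a strategy and for the control it produces.

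Recall the Gibbs inequality $\int p\ln(p/g)\ge0$ for densities $p$ and $g>0$, obtained by integrating $p\ln(p/g)\ge p-g$. With $g$ standard normal it gives $h_t\ge-s_t^2/(2\epsilon)-C$ for a constant $C$, so \eqref{cost} is well defined in $(-\infty,+\infty]$. The multiplier drops out of the cost once the target is met:
\begin{equation}\label{free}
 \E X_T=l\quad\Longrightarrow\quad
 M_\omega(\varrho,\pi)=\operatorname{Var}X_T+c\,\E\int_0^Th_t\,dt\quad\text{for every }\omega .
\end{equation}

\begin{remark}
This is the model of \cite{MZZ}, with the Brownian motion in \eqref{wealth} written as a scalar one, as in \cite{W}. The assumptions made in \cite{MZZ} on the drift, interest rate and volatility imply our integrability condition on $\varrho$. No integrability condition on controls is spelled out there, and we use the standard one \cite{WZ}. We need neither boundedness of $\Xi$ nor a sign convention on its coordinates.
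\end{remark}

\section{Optimal solution to the robust problem}\label{sec:solution}

Hypothesis~\ref{hyp} is in force from now on. Let $\varrho^*$ be the point of least norm in $\Xi$, also viewed as a constant scenario. For $\xi\in\Xi$, the function $\lambda\mapsto|\varrho^*+\lambda(\xi-\varrho^*)|^2$ on $[0,1]$ is smallest at $0$, and hence
\begin{equation}\label{proj}
 (\xi-\varrho^*)'\varrho^*\ge0 .
\end{equation}
We bound the cost from below in Subsection~\ref{sub:lower} and from above in Subsection~\ref{sub:upper}.

\subsection{Exploratory solution by completing a square}\label{sub:lower}

Put $a=|\varrho^*|^2>0$ and $A_t=e^{-a(T-t)}$. For $y\in\R$ define the density
\[
 g_t(v,y)=\frac1{Z_t}\exp\Big\{-\frac{A_t}{c}\,|\sigma_tv+y\varrho^*|^2\Big\},
 \qquad Z_t=\frac{(\pi c/A_t)^{d/2}}{|\det\sigma_t|},
\]
where $\pi$ in the product $\pi c$ is the usual number. The constant $Z_t$ does not depend on $y$, and $\ln Z_t$ is integrable on $[0,T]$ because $\epsilon^{d/2}\le|\det\sigma_t|\le|\sigma_t|^d$. The Gaussian policy of \cite{MZZ} is the feedback rule
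\begin{equation}\label{policy}
 \pi^\omega_t=g_t(\cdot,X_t-\omega)
 =\mathcal N\Big(-\sigma_t^{-1}\varrho^*(X_t-\omega),\ \frac c2e^{a(T-t)}(\sigma_t'\sigma_t)^{-1}\Big).
\end{equation}

Fix $\omega$ and set
\[
 Y_t=X_t-\omega,\qquad
 Q_t=A_t\int|\sigma_tv+Y_t\varrho^*|^2\pi_t(v)\,dv=A_t\big(s_t^2+2Y_t\,m_t'\varrho^*+aY_t^2\big).
\]
Whenever the integrals in \eqref{wealth} are defined, It\^o's formula and $dA_t=aA_t\,dt$ give
\begin{equation}\label{ito}
 d(A_tY_t^2)=\big[\,Q_t+2A_tY_t(\varrho_t-\varrho^*)'m_t\,\big]dt+dN_t,
\end{equation}
where $N_t=2\int_0^tA_uY_us_u\,dB_u$ is a continuous local martingale. The Gibbs inequality gives
\begin{equation}\label{gibbs}
 Q_t+ch_t+c\ln Z_t=c\int\pi_t(v)\ln\frac{\pi_t(v)}{g_t(v,Y_t)}\,dv\ \ge\ 0,
\end{equation}
with equality for $\pi=\pi^\omega$. We use these two relations to compare the cost with
\[
 V(\omega)=A_0(x_0-\omega)^2-(\omega-l)^2-c\int_0^T\ln Z_t\,dt .
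\]

\begin{proposition}\label{lower}
For every $\omega\in\R$ and every control $\pi$ in the scenario $\varrho^*$, we have $M_\omega(\varrho^*,\pi)\ge V(\omega)$.
\end{proposition}

\begin{proof}
The cross term in \eqref{ito} vanishes. Stopping at $\tau_n=T\wedge\inf\{t:|N_t|\ge n\}$ gives
\[
 \E[A_{\tau_n}Y_{\tau_n}^2]=A_0Y_0^2+\E\int_0^{\tau_n}Q_t\,dt .
\]
Since $|m_t|\le s_t$, equation \eqref{wealth} and Doob's inequality show that $\E\sup_tY_t^2<\infty$. Dominated convergence on the left and monotone convergence on the right yield $\E Y_T^2=A_0Y_0^2+\E\int_0^TQ_t\,dt$. Insert this in \eqref{cost} and apply \eqref{gibbs}.
\end{proof}

\subsection{Robust solution and the saddle point}\label{sub:upper}

\begin{proposition}\label{upper}
For every $\omega\in\R$ and every scenario $\varrho$, the rule $\pi^\omega$ defines a control, and $M_\omega(\varrho,\pi^\omega)\le V(\omega)$.
\end{proposition}

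\begin{proof}
Under $\pi^\omega_t$ the vector $\sigma_tv+Y_t\varrho^*$ is centred with covariance $\frac{c}{2A_t}I_d$. Thus $m_t=-Y_t\varrho^*$ and $Q_t=cd/2$, and \eqref{wealth} becomes
\begin{equation}\label{closed}
 dY_t=-\varrho_t'\varrho^*\,Y_t\,dt+\sqrt{aY_t^2+\frac{cd}{2A_t}}\;dB_t,\qquad Y_0=x_0-\omega .
\end{equation}
An equation $dY_t=f(t,Y_t)\,dK_t$ with a given initial value has a unique solution when $K$ is a continuous vector semimartingale and $f$ is continuous and Lipschitz in $y$, uniformly in $t$ \cite[Theorem IX.2.1]{RY}. This applies to \eqref{closed} with $K_t=(\int_0^t\varrho_u'\varrho^*du,\,B_t)$.

The cross term in \eqref{ito} now equals $-2A_tY_t^2(\varrho_t-\varrho^*)'\varrho^*$, which is nonpositive by \eqref{proj}. Hence
\[
 0\le A_tY_t^2\le A_0Y_0^2+\tfrac{cd}{2}\,t+N_t .
\]
So the local martingale $N$ is bounded below, and $\E N_t\le0$ by Fatou's lemma. We obtain $\E[A_tY_t^2]\le A_0Y_0^2+\frac{cd}2t$. This gives $\E\int_0^Ts_t^2\,dt<\infty$, and as $m$ is continuous, $\pi^\omega$ is a control. Finally, insert in \eqref{cost} the bound at $t=T$ and the equality case $ch_t=-\frac{cd}2-c\ln Z_t$ of \eqref{gibbs}.
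\end{proof}

It remains to specify the multiplier $\omega(\varrho)$ used in the scenario $\varrho$. We call it \emph{fixed} if it is the same number in all scenarios. We call it \emph{calibrated} if $\omega(\varrho)$ is the unique $\omega$ for which $\E X_T=l$ under $(\varrho,\pi^\omega)$; see Lemma~\ref{mult}. The proof in \cite{MZZ} uses the calibrated one. In either case put
\[
 M(\varrho,\pi)=M_{\omega(\varrho)}(\varrho,\pi),
\]
and let $\pi^0$ be the strategy that follows $\pi^{\omega(\varrho)}$ in the scenario $\varrho$.

\begin{theorem}[Theorem 2 in \cite{MZZ}]\label{main}
Assume Hypothesis~\ref{hyp}, and let the multiplier be fixed or calibrated. For every scenario $\varrho$ and every strategy $\pi$,
\begin{equation}\label{saddle}
 M(\varrho,\pi^0)\le M(\varrho^*,\pi^0)\le M(\varrho^*,\pi).
\end{equation}
Consequently, over any set of strategies containing $\pi^0$ and any set of scenarios containing $\varrho^*$,
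\[
 \min_\pi\sup_\varrho M(\varrho,\pi)=\max_\varrho\inf_\pi M(\varrho,\pi)=M(\varrho^*,\pi^0)=V(\omega^*),
\]
where $\omega^*=\omega(\varrho^*)$. In the calibrated case $\omega^*=(le^{aT}-x_0)/(e^{aT}-1)$ and
\begin{equation}\label{value}
 V(\omega^*)=\frac{(x_0-l)^2}{e^{aT}-1}-\frac{cd\,aT^2}{4}+\frac c2\int_0^T\ln\det(\sigma_t'\sigma_t)\,dt-\frac{cdT}{2}\ln(\pi c).
\end{equation}
\end{theorem}

\begin{proof}
In the calibrated case, Proposition~\ref{lower}, \eqref{free} and Proposition~\ref{upper} give, for every $\omega$,
\[
 V(\omega)\le M_\omega(\varrho^*,\pi^{\omega^*})=M_{\omega^*}(\varrho^*,\pi^{\omega^*})\le V(\omega^*).
\]
In the fixed case $\omega(\varrho)=\omega^*$. So in both cases the two propositions yield
\[
 M(\varrho,\pi^0)\le V(\omega(\varrho))\le V(\omega^*)\le M(\varrho^*,\pi).
\]
Taking $(\varrho,\pi)=(\varrho^*,\pi^0)$ shows that $M(\varrho^*,\pi^0)=V(\omega^*)$. This proves \eqref{saddle}, and the min-max identity follows.

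The calibrated $\omega^*$ was just seen to maximize $V$. As $A_0=e^{-aT}<1$, the quadratic $A_0(x_0-\omega)^2-(\omega-l)^2$ has the unique maximizer $(l-A_0x_0)/(1-A_0)$ and the maximum $A_0(x_0-l)^2/(1-A_0)$. Together with the definition of $Z_t$, this gives the stated formulas.
\end{proof}

\begin{remark}
In the calibrated case one may keep only the strategies with $\E X_T=l$ in every scenario. By \eqref{free}, Theorem~\ref{main} is then the saddle point theorem for variance plus the entropy term under the mean constraint, whichever multiplier is inserted in the cost. As in \cite{MZZ}, the calibrated strategy depends on the scenario through the number $\omega(\varrho)$. Fixing the multiplier at $(le^{aT}-x_0)/(e^{aT}-1)$ gives a game with the same value \eqref{value}, in which the optimal rule uses only time and current wealth.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

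Under Hypothesis~\ref{hyp}, the saddle point theorem follows from the single identity \eqref{ito}. The Gibbs inequality controls deviations of the investor, the projection inequality \eqref{proj} controls deviations of the market, and weak duality controls the multiplier. No cost has to be evaluated away from $\varrho^*$, which is why the same proof serves for deterministic and random drifts.

\appendix
\section{Existence of the calibrated multiplier in Theorem \ref{main}}\label{app}

\begin{lemma}\label{mult}
Under Hypothesis~\ref{hyp}, for every scenario $\varrho$ there is exactly one $\omega\in\R$ such that $\E X_T=l$ under $(\varrho,\pi^\omega)$.
\end{lemma}

\begin{proof}
Let $Y^\omega$ solve \eqref{closed}; we saw there that $Y_T^\omega$ is square integrable. The condition reads $\omega=l-\E Y_T^\omega$. Put $D=Y^\omega-Y^{\tilde\omega}$. The diffusion coefficient in \eqref{closed} is $\sqrt a$-Lipschitz in $y$, so the drift of $A_tD_t^2$ is at most $2A_t(a-\varrho_t'\varrho^*)D_t^2$, which is nonpositive by \eqref{proj}. A nonnegative local supermartingale is a supermartingale, so $\E D_T^2\le A_0(\omega-\tilde\omega)^2$. Hence $\omega\mapsto l-\E Y_T^\omega$ is a contraction of $\R$ with constant $\sqrt{A_0}<1$, and it has exactly one fixed point.
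\end{proof}

\begin{remark}
For deterministic $\varrho$, taking expectations in \eqref{closed} gives $\E Y_T^\omega=(x_0-\omega)e^{-\kappa}$ with $\kappa=\int_0^T\varrho_t'\varrho^*dt>0$. Then $\omega(\varrho)=(le^\kappa-x_0)/(e^\kappa-1)$, which is the multiplier used in \cite{MZZ}. Our proof does not need this formula.
\end{remark}

\end{document}
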